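\documentclass[]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,dsfont,upgreek}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Seg}{\mathcal{C}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Which Social Networks Guarantee That Popularity Settles?\\
A Dichotomy for Coupled Friedkin--Johnsen Dynamics}
\author{Claude}
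\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Social influence and popularity-based recommendations can each lead attention to an equilibrium, and yet fail to do so together. We determine exactly on which networks this can happen. We work in the coupled Friedkin--Johnsen model of Cocca, Frasca and Ravazzi, under a mild connectivity assumption, and replace its linear recommender by any analytic rule that scores and then selects influencers through gradients of convex functions. If the response of the network has an autoregressive representation with nonnegative and nonincreasing weights, then all trajectories converge under every such rule, however strong. On every other network, for a suitable number of influencers and any qualities, one such rule has an attracting cycle and another is chaotic on an open set of initial conditions. When recommendations are personalized, all users respond to them, and some user has no followers, the criterion becomes a threshold: convergence is guaranteed if and only if no user has total influence greater than one. Weighting users by Katz centrality in the popularity index restores convergence.
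\end{abstract}

\section{Introduction}
Whether popularity can be predicted, and from what, is a central question in the study of social media~\cite{salganik}. Two feedback mechanisms stand between quality and success: users imitate the people they follow, and platforms promote what is already popular. Cocca, Frasca and Ravazzi~\cite{cocca} combined them in a family of Friedkin--Johnsen systems~\cite{fj} coupled through a popularity index, and gave conditions for convergence. A stochastic version of their model displays monopoly, ergodicity and metastability~\cite{ravazzi}. The convergence theorems of these works, like the earlier ones in~\cite{bressan}, concern recommendations that are linear in popularity. Nonlinear and personalized rules have been analyzed for trial-offer markets~\cite{maldonado,zhu23,zhu25}, but those markets have no social graph.

The linear rule limits what the network can do. In~\cite{cocca}, as soon as quality matters, equilibrium popularity is proportional to quality on every graph (see Section~\ref{sec:noecho}). Our objective is to find the role of the network when the recommender is nonlinear. Since a platform's algorithm is usually unknown, we ask for which networks popularity settles under \emph{all} rules in a wide class. We call these rules reinforcing. They include the linear rule, personalized logit and offset power-law rules, dot-product recommenders, and noisy rankings.

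Our contribution is a necessary and sufficient condition, valid under a mild connectivity assumption. We call a network \emph{echo-free} if its response to recommendations obeys a linear recursion whose weights are nonnegative and do not increase with age. There are exactly two scenarios. On an echo-free network, every trajectory of every analytic reinforcing recommender converges. On any other network, given a suitable number of influencers with arbitrary qualities, there are analytic reinforcing recommenders with attracting cycles, and others under which small errors grow exponentially on an open set of initial conditions. If each user receives and responds to a personal feed, and some user has no followers, the network is echo-free exactly when the total influence of each user is at most one. Above this threshold, four influencers suffice for cycles, and dot-product recommenders with more influencers suffice for chaos.

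Several ideas in the proofs come from earlier work. Nonincreasing kernels are a classical source of convergence for scalar Volterra equations~\cite{levin,londen}, and Lyapunov functions are known for symmetric automata and neural networks with delays~\cite{poljak,herz}. Without a network, our Lyapunov argument is that of the concave-convex procedure~\cite{yuille}. The weights in our criterion act as Zames--Falb multipliers~\cite{zames}. The closest converse is due to Kharitenko and Scherer~\cite{ks}. They used linear programming duality on periodic signals to show that the Zames--Falb test is exact for uniform finite-gain stability, when the nonlinearity is a single convex subgradient in arbitrary dimension. The test is not exact in dimension one~\cite{kharitenko}. Cycles with circulant symmetry also appear in~\cite{goujaud}. These results do not cover our problem: our nonlinearity is a composition of two gradients and need not be monotone, and there may be many equilibria. What is new is the exact criterion, its graph-theoretic form, and the fact that its failure always allows chaos.

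Section~\ref{sec:model} presents the model and Section~\ref{sec:results} the results. Section~\ref{sec:discussion} interprets them and states their limitations, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{The model}\label{sec:model}
Let $\V$ be a set of $n$ users, $\I$ a set of $m$ influencers, and $\Delta$ the probability simplex in $\R^m$. The vector $x_v(t)\in[0,1]^m$ records the attention that user $v$ pays to the influencers at time $t$. These vectors are the rows of a matrix $X(t)$.

\textit{Modeling network effects:} Influence is described by a row stochastic matrix $P$, where $P_{vw}>0$ means that $v$ follows $w$. User $v$ gives nonnegative weights $\alpha_v,\beta_v,\gamma_v$, with sum one, to the network, the platform and quality. We set $M=\diag(\alpha)P$ and $\Gamma=\diag(\gamma)$.

\textit{Modeling recommendations:} The platform counts user $v$ with a weight $\omega_v>0$ and computes the popularity index
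\[
\pi(t)=\frac{X(t)^\top\omega}{Z(t)}\in\Delta,\qquad Z(t)=\omega^\top X(t)\1 .
\]
The users are partitioned into a set $\Seg$ of \emph{segments}, and segment $c$ receives the feed $R_c(\pi(t))\in\Delta$. A single segment means no personalization, and singletons mean full personalization.

\begin{definition}
A recommender $(R_c)_{c\in\Seg}$, with $R_c:\Delta\to\Delta$, is \emph{reinforcing} if
\[
R_c(\pi)=\nabla F_c\big(\nabla\Phi(\pi)\big),
\]
where $\Phi$ is convex on an open convex neighborhood of $\Delta$, each $F_c$ is convex on $\R^m$, and all these functions have Lipschitz gradients. It is \emph{analytic} if they are real analytic.
\end{definition}

Thus the platform computes scores $s=\nabla\Phi(\pi)$, which are monotone in popularity, and selects for each segment a feed $\nabla F_c(s)$, which is monotone in the scores. The following rules are reinforcing and analytic.
\begin{itemize}
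\item The \emph{linear} rule $R_c(\pi)=\pi$, with $\Phi=F_c=\frac12\|\cdot\|_2^2$.
\item The rules $R_c^{(i)}(\pi)\propto\tau_{ci}f_i(\pi^{(i)})$, with tastes $\tau_{ci}\ge0$, not all zero for given $c$, and $f_i$ positive, nondecreasing and analytic near $[0,1]$. Here $F_c(s)=\log\sum_i\tau_{ci}e^{s_i}$ and $\partial_i\Phi=\log f_i$. Examples are $e^{\kappa\pi^{(i)}}$ and $(\pi^{(i)}+\eps)^\kappa$, for any $\kappa,\eps>0$.
\item The \emph{dot-product} rules $R_c^{(i)}(\pi)\propto\tau_{ci}\exp((G\pi)_i)$, with $G$ symmetric positive semidefinite and $\Phi(\pi)=\frac12\pi^\top G\pi$. If $G$ is the Gram matrix of embeddings of the influencers, each embedding is compared with the average embedding of what is being watched, in the spirit of~\cite{covington}.
\item \emph{Noisy rankings}, with $F_c(s)=\mathbb{E}\max_{y\in Y}\ip{s+\xi_c}{y}$. Here $Y\subset\Delta$ consists of the permutations of a vector of position weights, and $\xi_c$ is a nondegenerate Gaussian vector.
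\end{itemize}

\textit{Modeling content quality:} User $v$ perceives qualities $q_v\in[0,1]^m$, which are the rows of a matrix $Q$.

Writing $c(v)$ for the segment of $v$, the dynamics is
\begin{equation}\label{eq:model}
x_v(t+1)=\alpha_v\sum_{w\in\V}P_{vw}x_w(t)+\beta_vR_{c(v)}(\pi(t))+\gamma_vq_v ,
\end{equation}
and initial conditions are nonzero matrices in $[0,1]^{n\times m}$. The model of~\cite{cocca} is the case of the linear rule, $\omega=\1$, and $q_v$ independent of $v$. By a \emph{network} we mean the data $(P,\alpha,\beta,\gamma,\omega,\Seg)$. We assume the following throughout.

\begin{assumption}\label{ass}
From every user there is a path in the graph of $P$, possibly of length zero, to a user $w$ with $\alpha_w<1$. Every segment contains a user $v$ with $\beta_v>0$.
\end{assumption}

The first condition makes the substochastic matrix $M$ Schur stable~\cite[Lemma~5]{frasca}, and we fix $\lambda_0\in(\rho(M),1)$. The second ensures that $Z(t)>0$ at all times.

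\section{Qualitative analysis}\label{sec:results}
We first reduce the network to one sequence per segment and define our criterion. Section~\ref{sec:noecho} treats the networks that satisfy it, Section~\ref{sec:echo} treats all others, and Section~\ref{sec:threshold} makes it explicit.

Let $\beta^c$ be the vector $\beta$ with the entries outside segment $c$ set to zero. Define
\[
h_c(k)=\omega^\top M^{k-1}\beta^c\quad(k\ge1),\qquad h_c(k)=0\quad(k\le0).
\]
This is the attention that a recommendation to $c$ generates $k$ steps later. We have $h_c(1)>0$ and $0\le h_c(k)=O(\lambda_0^k)$. We also set
\[
\theta_c=\sum_kh_c(k),\qquad g=Q^\top\Gamma(I-M^\top)^{-1}\omega,\qquad Z^\star=\1^\top g+\sum_c\theta_c ,
\]
and call $p=Z^\star\pi-g$ the \emph{excess popularity}.

\begin{proposition}\label{prop:reduction}
Let $y_c(t)=R_c(\pi(t))$ for $t\ge0$, choose any $y_c(t)\in\Delta$ for $t<0$, and let
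\begin{equation}\label{eq:Xbar}
\bar X(t)=\sum_{k\ge1}M^{k-1}\Big(\sum_c\beta^cy_c(t-k)^\top+\Gamma Q\Big).
\end{equation}
Then $\bar X(t)\in[0,1]^{n\times m}$ and, for $t\ge0$,
\begin{equation}\label{eq:volterra}
p(t)=\sum_c\sum_{k\ge1}h_c(k)\,y_c(t-k)+e(t),
\end{equation}
where $\|e(t)\|_1+|Z(t)-Z^\star|\le C\lambda_0^t\|X(0)-\bar X(0)\|$ and $C$ does not depend on the recommender or on $X(0)$.
\end{proposition}
\begin{proof}
The first claim follows from $(I-M)^{-1}(\beta+\gamma)=\1$. Since $X$ and $\bar X$ solve the same linear recursion with the same input, $X(t)-\bar X(t)=M^t(X(0)-\bar X(0))$. Let $d(t)=(X(t)-\bar X(t))^\top\omega$. The vector $\bar X(t)^\top\omega$ is $g$ plus the double sum in~\eqref{eq:volterra}. Hence $Z(t)=Z^\star+\1^\top d(t)$ and $e(t)=d(t)-(\1^\top d(t))\pi(t)$.
\end{proof}

\begin{definition}\label{def:echo}
The network is \emph{echo-free} if there is a sequence $b(1)\ge b(2)\ge\dots\ge0$, common to all segments, such that each sequence
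\[
a_c(k)=h_c(k)-\sum_{j=1}^{k-1}b(j)\,h_c(k-j)
\]
satisfies $a_c(1)\ge a_c(2)\ge\dots\ge0$.
\end{definition}

Up to a transient, equation~\eqref{eq:volterra} then reads
\[
p(t)=\sum_{k\ge1}b(k)\,p(t-k)+\sum_c\sum_{k\ge1}a_c(k)\,y_c(t-k),
\]
in which older events never weigh more than newer ones. The simplest case is $b=0$, where all the $h_c$ are nonincreasing. The condition involves neither the influencers nor their qualities.

\subsection{Asymptotic behavior without echo}\label{sec:noecho}
The equilibria of~\eqref{eq:model} are the matrices
\[
X^\star(\pi)=(I-M)^{-1}\Big(\sum_c\beta^cR_c(\pi)^\top+\Gamma Q\Big)
\]
for which $\pi\in\Delta$ solves
\begin{equation}\label{eq:static}
Z^\star\pi=g+\sum_c\theta_cR_c(\pi).
\end{equation}
For the linear rule and $g\ne0$, the only solution is $g/\1^\top g$, which is proportional to quality when all users perceive the same qualities. Nonlinear rules can have many equilibria. The following result is proved in Appendix~\ref{app:A}.

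\begin{theorem}[Convergence -- No echo]\label{thm:conv}
Let the network be echo-free. For any number of influencers, qualities, reinforcing recommender and initial condition, we have $\sum_t\|\pi(t+1)-\pi(t)\|_2^2<\infty$, and $X(t)$ approaches the set of equilibria. If the recommender is analytic, then $X(t)$ converges to one equilibrium.
\end{theorem}

There is no bound on the strength of the reinforcement. On these networks, predictability is therefore a static question: the outcome is independent of the initial condition if and only if~\eqref{eq:static} has a unique solution.

\subsection{Asymptotic behavior with echo}\label{sec:echo}
A small example shows how convergence can fail.

\begin{example}\label{ex:star}
Take one segment, $\omega=\1$, two influencers, and $R^{(i)}\propto e^{\kappa\pi^{(i)}}$. User $1$ has $\beta_1=1$. The others follow only user $1$ and have $\alpha_v=r/(n-1)$, $\beta_v=0$ and $q_v=(\frac12,\frac12)$. Then $h=(1,r,0,\dots)$. If all $x_v(0)\in\Delta$, the gap $d=\pi^{(1)}-\pi^{(2)}$ satisfies
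\[
n\,d(t+1)=\tanh(\kappa d(t)/2)+r\tanh(\kappa d(t-1)/2),\qquad t\ge1 .
\]
For $r\le1$, Theorem~\ref{thm:conv} gives convergence for every $\kappa$. For $\kappa(r-1)>2n$ there is a solution $d(t)=(-1)^td_0$ with $d_0>0$. The followers' response to the previous recommendation outweighs the current one.
\end{example}

The next result, proved in Appendix~\ref{app:B}, shows that every violation of Definition~\ref{def:echo} allows oscillations. Let $\eta=\omega^\top\beta=\sum_ch_c(1)$, so that $\eta/Z^\star$ is the long-run share of attention that the platform allocates directly. We say that $\pi$ is \emph{asymptotically periodic} if $\pi(t+\ell)-\pi(t)\to0$ for some $\ell\ge1$. This includes convergence.

\begin{theorem}[Cycles and chaos -- Echo]\label{thm:chaos}
There is an absolute constant $K$ such that, if the network is not echo-free, the following hold for all sufficiently large $N$.
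\begin{enumerate}
\item[(i)] For $m=|\Seg|N$ and any qualities, some analytic reinforcing recommender has a locally exponentially attracting orbit on which $\pi$ has minimal period $N$.
\item[(ii)] For $m=|\Seg|NK$ and any qualities, there are an analytic reinforcing recommender, a nonempty open convex set $U$ of initial conditions, and a matrix $D$, such that:
\begin{enumerate}
\item[(a)] for all $X(0)\in U$ and $t\ge0$, the derivative of $\pi(t)$ with respect to $X(0)$ in the direction $D$ has $\ell_1$ norm at least $1.9^t\,\eta/Z^\star$;
\item[(b)] if two initial conditions in $U$ differ by $\delta D$, with $0<\delta<1$, their popularity vectors are at $\ell_1$ distance at least $0.9\,\eta/Z^\star$ at some time $t\le\log_{1.9}(1/\delta)$;
\item[(c)] for almost every $X(0)\in U$, $\pi$ is not asymptotically periodic.
\end{enumerate}
\end{enumerate}
\end{theorem}

By \emph{chaos} we mean properties (a)--(c). Theorems~\ref{thm:conv} and~\ref{thm:chaos} together give our main conclusion.

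\begin{corollary}[Dichotomy]
A network is echo-free if and only if all trajectories of~\eqref{eq:model} converge, for every number of influencers, all qualities, and every analytic reinforcing recommender. Otherwise it supports both attracting cycles and chaos.
\end{corollary}

\subsection{Asymptotic behavior with personalized feeds}\label{sec:threshold}
Define the \emph{total influence} of user $w$ as
\[
r_w=\frac1{\omega_w}\sum_{v\in\V}\omega_v\alpha_vP_{vw},
\]
and let $r_{\min}$ and $r_{\max}$ be its extreme values. For $\omega=\1$, this is the attention that one unit of attention of $w$ induces in the followers of $w$ at the next step. A user with $P_{ww}>0$ counts as their own follower. A user without followers has $r_w=0$.

\begin{theorem}[Threshold -- Personalized feeds]\label{thm:threshold}
\begin{enumerate}
\item[(i)] If $r_{\max}\le1$, the network is echo-free, whatever the segments.
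\end{enumerate}
Suppose now that the segments are singletons, so that $\beta_v>0$ for all $v$.
\begin{enumerate}
\item[(ii)] If the network is echo-free, then $r_{\max}\le1+r_{\min}$. The converse holds when all rows of $P$ are equal.
\item[(iii)] If $r_{\min}=0$, the network is echo-free if and only if $r_{\max}\le1$.
\item[(iv)] If $r_{\min}=0$ and $r_{\max}>1$, the conclusions of Theorem~\ref{thm:chaos} hold with dot-product recommenders and with $\min\{3,n\}$ in place of $|\Seg|$. Moreover, with general analytic reinforcing recommenders, Theorem~\ref{thm:chaos}(i) holds with $m=4$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $r_{\max}\le1$, then $\omega^\top M\le\omega^\top$, so every $h_c$ is nonincreasing and we may take $b=0$. This proves (i).

For singletons, $h_w(2)=r_wh_w(1)$, so $a_w(2)=(r_w-b(1))a_w(1)$. The inequalities $0\le a_w(2)\le a_w(1)$ give $b(1)\le r_w\le1+b(1)$ for all $w$, whence $r_{\max}\le1+r_{\min}$. Together with (i), this proves (iii).

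Now let $P=\1\nu^\top$ and $\alpha\ne0$, the case $\alpha=0$ being covered by (i). The number $\bar r=\nu^\top\alpha<1$ is the average of the $r_w$ with weights $\omega_w\alpha_w$. Thus $\varsigma=\bar r-r_{\min}\in[0,1)$. With $b(k)=r_{\min}\varsigma^{k-1}$ we have
\[
\sum_kh_w(k)z^k=h_w(1)z\,\frac{1+(r_w-\bar r)z}{1-\bar rz},\qquad 1-\sum_kb(k)z^k=\frac{1-\bar rz}{1-\varsigma z}.
\]
Multiplying gives $a_w(k+1)=a_w(1)(r_w-r_{\min})\varsigma^{k-1}$ for $k\ge1$, which completes (ii). Part (iv) is proved in Appendix~\ref{app:C}.
\end{proof}

The condition $r_{\max}\le1$ says that $d^\top=\omega^\top(I-M)$ is nonnegative. Since the platform chooses $\omega$, we obtain a design rule in terms of Katz centralities~\cite{katz}.

\begin{corollary}[Stabilizing popularity indices]\label{cor:katz}
If the positive weights have the form $\omega^\top=d^\top(I-M)^{-1}$ with $d\ge0$, for instance with $d=\1$, then all trajectories of all analytic reinforcing recommenders converge. If the segments are singletons and some user has no followers, no other weights have this property.
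\end{corollary}

\section{Discussion}\label{sec:discussion}
The oscillations in Theorem~\ref{thm:chaos} need both feedback mechanisms. Without recommendations, \eqref{eq:model} is a stable linear system. Without social influence, $r_{\max}=0$ and Theorem~\ref{thm:conv} applies. This gives a precise form, for nonlinear rules, to the suggestion in~\cite{cocca} that recommendations bring out the effects of the network.

The relevant feature of the graph is the concentration of influence. With $\omega=\1$, every doubly stochastic $P$ is echo-free, however heterogeneous the users are. This includes regular undirected graphs with uniform weights. On the other hand, under full personalization, one user without followers and one user with total influence above one allow chaos, whatever the rest of the graph is.

Personalization itself can cause the change of regime. Suppose that all users have the same $\alpha_v$ and the same $\beta_v>0$. With one segment, $h$ is geometric on every graph, so Theorem~\ref{thm:conv} applies. With personal feeds, the same population falls under Theorem~\ref{thm:chaos} as soon as $r_{\max}>1+r_{\min}$. No choice of qualities protects against the whole class of rules, whereas a choice of popularity index does, by Corollary~\ref{cor:katz}.

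These results have limitations. Theorem~\ref{thm:chaos} is a worst-case statement: its recommenders have high gain and are tuned to the network and the qualities. A given rule may well converge on a network with echo. Except for the four-influencer cycles, the number of influencers in our constructions depends on the network. The scores depend on the global popularity index only, and not on individual histories. Finally, Definition~\ref{def:echo} is an infinite system of linear inequalities. Its failure always has a finite certificate, namely a solution of~\eqref{eq:LP} below, but we give no general finite test for its validity.

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{ass}, we have characterized the networks on which coupled Friedkin--Johnsen dynamics converge for all analytic reinforcing recommenders, and shown that all other networks support cycles and chaos. It remains open to find the criterion for a fixed number of influencers on general networks, and to decide whether Definition~\ref{def:echo} admits a finite algorithm. It would also be interesting to know what the dichotomy becomes under the random engagement of~\cite{ravazzi}.

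\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:A}
In this appendix $|\cdot|$ is the Euclidean norm, and $C$ denotes positive constants that do not depend on time. We use two known results.

\begin{lemma}[Theorem 2.1.5 in~\cite{nesterov}]\label{lem:nesterov}
If $F$ is convex on $\R^m$ and $\nabla F$ is $L$-Lipschitz, then
\[
\tfrac1{2L}|\nabla F(s)-\nabla F(s')|^2\le F(s)-F(s')-\ip{\nabla F(s')}{s-s'}\le\tfrac L2|s-s'|^2 .
\]
\end{lemma}

\begin{lemma}[\L ojasiewicz inequality, see~\cite{absil}]\label{lem:loj}
If $E$ is real analytic near $\pi_0$, there are $\vartheta\in[\frac12,1)$ and $C$ such that $|E(\pi)-E(\pi_0)|^\vartheta\le C|\nabla E(\pi)|$ near $\pi_0$.
\end{lemma}

\textit{Step 1: the recursion.} By rescaling $\omega$ we may assume $Z^\star=1$. Fix $\lambda\in(\lambda_0,1)$. Definition~\ref{def:echo} gives $0\le a_c(k)\le h_c(k)$ and $b(k)h_c(1)\le h_c(k+1)$, so $a_c(k)$ and $b(k)$ are $O(\lambda_0^k)$. Let $\bar b=\sum_kb(k)$. Then
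\[
(1-\bar b)\theta_c=\sum_ka_c(k)\ge h_c(1)>0,
\]
so $\bar b<1$.

Set $\pi(t)=\pi(0)$ for $t<0$. For all $t\in\Z$, put $s(t)=\nabla\Phi(\pi(t))$ and $y_c(t)=\nabla F_c(s(t))$, and define $e(t)$ by~\eqref{eq:volterra}. Then $e$ is bounded, and is $O(\lambda_0^t)$ for $t\ge0$. Subtracting from~\eqref{eq:volterra} its convolution with $b$ gives, for $t\ge0$,
\begin{equation}\label{eq:arma}
\pi(t)=(1-\bar b)g+\sum_kb(k)\pi(t-k)+\sum_{c,k}a_c(k)y_c(t-k)+O(\lambda^t).
\end{equation}
Let $\mu(k)=b(k)-b(k+1)\ge0$ and $\nu_c(k)=a_c(k)-a_c(k+1)\ge0$, and write
\[
\delta(t)=\pi(t+1)-\pi(t),\qquad f(t)=\sum_{c,k}\nu_c(k)\big(y_c(t)-y_c(t-k)\big).
\]
Taking differences in~\eqref{eq:arma} and summing by parts,
\begin{align}
\delta(t)&=\sum_kb(k)\delta(t-k)+f(t)+O(\lambda^t)\label{eq:d1}\\
&=\sum_k\mu(k)\big(\pi(t)-\pi(t-k)\big)+f(t)+O(\lambda^t).\label{eq:d2}
\end{align}

\textit{Step 2: a Lyapunov function.} Let $\phi(t)=\Phi(\pi(t))$ and $\psi_c(t)=\ip{s(t)}{y_c(t)}-F_c(s(t))$, and define
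\begin{align*}
B(t',t)&=\phi(t')-\phi(t)-\ip{s(t)}{\pi(t')-\pi(t)},\\
B_c(t',t)&=\psi_c(t')-\psi_c(t)-\ip{s(t)}{y_c(t')-y_c(t)}\\
&=F_c(s(t))-F_c(s(t'))-\ip{y_c(t')}{s(t)-s(t')}.
\end{align*}
By convexity and Lemma~\ref{lem:nesterov}, we have $B\ge0$ and $B_c(t',t)\ge|y_c(t')-y_c(t)|^2/C$. Both are at most $C|\pi(t')-\pi(t)|^2$. Consider the bounded sequence
\[
V(t)=\phi(t)-\sum_kb(k)\phi(t-k)-\sum_{c,k}a_c(k)\psi_c(t-k).
\]
The same summation by parts gives
\begin{align*}
V(t+1)-V(t)={}&\phi(t+1)-\phi(t)+\sum_k\mu(k)\big(\phi(t-k)-\phi(t)\big)\\
&+\sum_{c,k}\nu_c(k)\big(\psi_c(t-k)-\psi_c(t)\big).
\end{align*}
Express each difference through $B$ or $B_c$. By~\eqref{eq:d2}, the inner products with $s(t)$ add up to $O(\lambda^t)$. Therefore
\begin{align*}
V(t+1)-V(t)={}&B(t+1,t)+\sum_k\mu(k)B(t-k,t)\\
&+\sum_{c,k}\nu_c(k)B_c(t-k,t)+O(\lambda^t).
\end{align*}
By Cauchy--Schwarz, this is at least $|f(t)|^2/C-C\lambda^t$. Hence $V(t)$ has a limit $V_\infty$, and
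\begin{equation}\label{eq:ftail}
\sum_{t'\ge t}|f(t')|^2\le C\big(|V_\infty-V(t)|+\lambda^t\big).
\end{equation}
Since $\bar b<1$ and $\delta$ vanishes at negative times, Minkowski's inequality applied to~\eqref{eq:d1} on finite time intervals gives $\sum_t|\delta(t)|^2<\infty$.

\textit{Step 3: limit points.} Define $W(t)>0$ by
\[
W(t)^2=\lambda^t+\sum_{k\ge1}\lambda^k|\delta(t-k)|^2 .
\]
Then $\sum_{t\ge0}W(t)^2<\infty$, and
\begin{equation}\label{eq:W}
\sum_{j=1}^k|\delta(t-j)|^2\le\lambda^{-k}W(t)^2,\qquad|\pi(t)-\pi(t-k)|^2\le k\lambda^{-k}W(t)^2 .
\end{equation}
Let $\varrho(\pi)=g+\sum_c\theta_cR_c(\pi)-\pi$. The maps $R_c$ are Lipschitz and $\lambda_0<\lambda$, so~\eqref{eq:volterra} and~\eqref{eq:W} give
\begin{equation}\label{eq:res}
\varrho(\pi(t))=\sum_{c,k}h_c(k)\big(y_c(t)-y_c(t-k)\big)-e(t)=O(W(t)).
\end{equation}
Thus every limit point of $\pi(t)$ solves~\eqref{eq:static}. In the same way, \eqref{eq:Xbar} gives $X(t)-X^\star(\pi(t))\to0$. This proves the first part of the theorem.

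\textit{Step 4: the analytic case.} We adapt the finite-length argument of~\cite{absil} to a system with memory. The function
\[
E(\pi)=\Phi(\pi)+\ip{\nabla\Phi(\pi)}{g-\pi}+\sum_c\theta_cF_c(\nabla\Phi(\pi))
\]
is analytic near $\Delta$, and $\nabla E=(\nabla^2\Phi)\varrho$. In the definition of $V(t)$, substitute
\begin{align*}
\phi(t-k)&=\phi(t)+\ip{s(t)}{\pi(t-k)-\pi(t)}+B(t-k,t),\\
\psi_c(t-k)&=\ip{s(t)}{y_c(t-k)}-F_c(s(t))+B_c(t-k,t).
\end{align*}
Using~\eqref{eq:arma} for the inner products and~\eqref{eq:W} for the remainders, we find
\[
V(t)=(1-\bar b)E(\pi(t))+O(W(t)^2).
\]
So $E$ equals $V_\infty/(1-\bar b)$ on the compact set of limit points of $\pi(t)$. Cover this set by finitely many neighborhoods from Lemma~\ref{lem:loj}, and let $\vartheta$ be the largest exponent. By~\eqref{eq:res}, for large $t$,
\begin{equation}\label{eq:Vloj}
|V_\infty-V(t)|\le CW(t)^{1/\vartheta}.
\end{equation}

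Let $H(t)^2=\sum_{t'\ge t}|\delta(t')|^2$. Minkowski's inequality in~\eqref{eq:d1}, with~\eqref{eq:W}, yields
\[
H(t)\le\bar bH(t)+\sum_kb(k)\lambda^{-k/2}W(t)+\Big(\sum_{t'\ge t}|f(t')|^2\Big)^{1/2}+C\lambda^t .
\]
By~\eqref{eq:ftail} and~\eqref{eq:Vloj}, we get $H(t)^2\le CW(t)^{1/\vartheta}$ for large $t$. Let $T(t)=\sum_{t'\ge t}W(t')^2$. Summing the identity $W(t+1)^2=\lambda W(t)^2+\lambda|\delta(t)|^2$ gives $(1-\lambda)T(t)=W(t)^2+\lambda H(t)^2$. Hence $T(t)^\vartheta\le CW(t)$ for large $t$, and by concavity
\[
T(t)^{1-\vartheta}-T(t+1)^{1-\vartheta}\ge(1-\vartheta)\frac{W(t)^2}{T(t)^\vartheta}\ge\frac{W(t)}C .
\]
Therefore $W$ is summable, and so is $|\delta(t)|\le\lambda^{-1/2}W(t+1)$. Thus $\pi(t)$ converges, and so does $X(t)$ by Step~3.\hfill$\square$

\section{Proof of Theorem~\ref{thm:chaos}}\label{app:B}
For $k\in\Z_N$, let $h_c^N(k)$ be the sum of $h_c(j)$ over all $j\equiv k$ modulo $N$. Given functions $\sigma_c:\Z_N\to\R$, put
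\[
\chi(j)=\sum_c\sum_{k\in\Z_N}\sigma_c(k)\,h_c^N(k+j),
\]
and consider the strict linear inequalities
\begin{equation}\label{eq:LP}
\sigma_c(0)>\sigma_c(k)\quad(c\in\Seg,\ k\ne0),\qquad\chi(0)>\chi(j)\quad(j\ne0).
\end{equation}

\begin{lemma}\label{lem:dual}
If the network is not echo-free, then~\eqref{eq:LP} has a solution for all sufficiently large $N$.
\end{lemma}
\begin{proof}
Suppose that there is no solution for infinitely many $N$. Gordan's theorem~\cite{mangasarian} states that, if finitely many linear forms cannot all be positive at one point, then a nontrivial nonnegative combination of them vanishes. Call its coefficients $\nu_c(k)$ and $\mu_N(j)$, for the two families in~\eqref{eq:LP}. The coefficient of the unknown $\sigma_c(k)$, $k\ne0$, gives
\[
\sum_{j\ne0}\mu_N(j)\big(h_c^N(k)-h_c^N(k+j)\big)=\nu_c(k)\ge0 .
\]
If $\mu_N$ were zero, all $\nu_c$ would be zero too. So we may normalize $\mu_N$ to a probability, and then
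\begin{equation}\label{eq:super}
h_c^N(k)\ge\sum_{j\ne0}\mu_N(j)\,h_c^N(k+j),\qquad k\ne0 .
\end{equation}
Represent the nonzero residues $j$ by $1$ and by $-\ell$, $1\le\ell\le N-2$. Taking $k=\ell+1$ in~\eqref{eq:super} yields
\[
\mu_N(-\ell)\,h_c(1)\le h_c^N(\ell+1)\le C\lambda_0^\ell ,
\]
uniformly in $N$. Hence no mass escapes to infinity, and a subsequence of $\mu_N$ converges to a probability $\mu$ on $\{1,-1,-2,\dots\}$. In the limit, for all $k\ge1$,
\[
d_c(k):=h_c(k)-\mu(1)h_c(k+1)-\sum_{\ell\ge1}\mu(-\ell)h_c(k-\ell)\ge0 .
\]
We have $\sum_{k\ge1}d_c(k)=\mu(1)h_c(1)$ and $d_c(1)=h_c(1)-\mu(1)h_c(2)$. Since $h_c(1)>0$, this forces $\mu(1)>0$.

Define the nonnegative and nonincreasing sequence $b(k)=\sum_{\ell\ge k}\mu(-\ell)/\mu(1)$, for which $1+b(1)=1/\mu(1)$. The sequences $a_c$ of Definition~\ref{def:echo} satisfy
\begin{align*}
a_c(k)-a_c(k+1)={}&(1+b(1))h_c(k)-h_c(k+1)\\
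&-\sum_{\ell\ge1}\big(b(\ell)-b(\ell+1)\big)h_c(k-\ell)=\frac{d_c(k)}{\mu(1)}\ge0 .
\end{align*}
They tend to zero, so they are also nonnegative. The network is then echo-free, a contradiction.
\end{proof}

A \emph{schedule} consists of finite sets $Y_c\subset\Delta$ and sequences $\bar y_c(t)\in Y_c$, $t\in\Z$, which jointly have minimal period $N\ge2$. Its excess popularity is $\bar p(t)=\sum_{c,k}h_c(k)\bar y_c(t-k)$. A \emph{clock} for the schedule is an analytic convex function $\Psi_0$ on $\R^m$ such that, for all $c$ and $t$, the vector $\bar y_c(t)$ is the unique maximizer of $\ip{\nabla\Psi_0(\bar p(t))}{\cdot}$ on $Y_c$.

Given the sets $Y_c$ and an analytic convex function $\Psi$ on $\R^m$, we use the analytic reinforcing recommender defined by
\begin{equation}\label{eq:rec}
F_c(s)=\log\sum_{y\in Y_c}e^{\ip sy},\qquad\Phi(\pi)=\Psi(Z^\star\pi-g)/Z^\star .
\end{equation}
Its scores are $\nabla\Psi(p)$, and we regard $R_c$ as a function of $p$.

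\begin{lemma}\label{lem:cycle}
If a schedule has a clock $\Psi_0$, then, for any qualities and large $\Lambda$, the recommender~\eqref{eq:rec} with $\Psi=\Lambda\Psi_0$ has a locally exponentially attracting orbit on which $\pi$ has minimal period $N$.
\end{lemma}
\begin{proof}
Let $\bar X(t)$ be given by~\eqref{eq:Xbar} with inputs $\bar y_c$. Its excess popularity is $\bar p(t)$. Near $\bar p(t)$, the vector $\bar y_c(t)$ beats the other elements of $Y_c$ by a fixed margin. The weights of those elements in $\nabla F_c$, and their derivatives in $p$, are thus exponentially small in $\Lambda$. As $\Lambda\to\infty$, the one-step map of~\eqref{eq:model} therefore converges in $C^1$, near $\bar X(t)$, to
\[
X\mapsto\bar X(t+1)+M(X-\bar X(t)).
\]
Choose a norm in which $X\mapsto MX$ is a strict contraction, and closed balls $\mathcal B_t$ of one small radius around $\bar X(t)$. For large $\Lambda$, the one-step map is a strict contraction of $\mathcal B_t$ into $\mathcal B_{t+1}$. Its $N$-th iterate has an attracting fixed point in the interior of $\mathcal B_0$. This point lies in $[0,1]^{n\times m}$, being a limit of iterates of $\bar X(0)$. Finally, $\bar p(t)$ determines every $\bar y_c(t)$, so $\bar p$ has minimal period $N$. If the radius is small, so does $\pi$ on the orbit.
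\end{proof}

\begin{lemma}\label{lem:clock}
Suppose that there are $N$-periodic $\bar s(t)\in\R^m$ and $\bar\phi(t)\in\R$ such that $\bar y_c(t)$ is the unique maximizer of $\ip{\bar s(t)}{\cdot}$ on $Y_c$, and
\begin{equation}\label{eq:interp}
\bar\phi(t')>\bar\phi(t)+\ip{\bar s(t)}{\bar p(t')-\bar p(t)}\qquad\text{whenever }t'\not\equiv t .
\end{equation}
Then the schedule has a clock.
\end{lemma}
\begin{proof}
Let $\Psi_0(p)=\kappa^{-1}\log\sum_{t\in\Z_N}\exp\big(\kappa[\bar\phi(t)+\ip{\bar s(t)}{p-\bar p(t)}]\big)$. By~\eqref{eq:interp}, the term of index $t$ is strictly the largest at $p=\bar p(t)$. Hence $\nabla\Psi_0(\bar p(t))\to\bar s(t)$ as $\kappa\to\infty$, and any large $\kappa$ will do.
\end{proof}

The last lemma shows that a logit rule can approximate the doubling of an angle. Write $\sm(s)_a=e^{s_a}/\sum_{a'}e^{s_{a'}}$ and $\xi=e^{2\uppi\ii/K}$, where $\uppi=3.14\ldots$ For $y\in\R^{\Z_K}$ and $u\in\mathbb C$, put
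\[
Ly=\sum_a\xi^{2a}y_a,\qquad S(u)=\sm\big((\kappa\re(\xi^{-a}u))_a\big),\qquad f=L\circ S .
\]
Primes on maps defined on $\mathbb C$ denote real derivatives.

\begin{lemma}\label{lem:double}
Let $f_0(u)=u^2/|u|^2$. There are $\kappa$ and $K$ such that $|f-f_0|$ and $\|f'-f_0'\|$ are at most $1/200$ on the annulus $\frac12\le|u|\le2$.
\end{lemma}
\begin{proof}
The function $f$ is a ratio of Riemann sums. For fixed $\kappa$ and $K\to\infty$, it converges in $C^1$ on the annulus to $f_0(u)J(\kappa|u|)$. Here $J(x)=\mathbb E\cos2\psi$, where $\psi$ has density proportional to $e^{x\cos\psi}$ on $[-\uppi,\uppi]$. From $2\psi^2/\uppi^2\le1-\cos\psi\le\psi^2/2$ we get $\mathbb E\psi^2=O(x^{-1})$ and $\mathbb E\psi^4=O(x^{-2})$. So $J(x)=1+O(x^{-1})$ and
\[
J'(x)=\operatorname{Cov}(1-\cos2\psi,\,1-\cos\psi)=O(x^{-2}).
\]
Thus $J(\kappa|u|)\to1$ in $C^1$ as $\kappa\to\infty$. Choose first $\kappa$ and then $K$.
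\end{proof}

\textit{Proof of part (i).} Take $\I=\Seg\times\Z_N$, with basis vectors $\mathbf e_{c,i}$. The \emph{rotating schedule} has $Y_c=\{\mathbf e_{c,i}:i\in\Z_N\}$ and $\bar y_c(t)=\mathbf e_{c,t}$, so that $\bar p_{c,i}(t)=h_c^N(t-i)$. Take $\sigma$ from Lemma~\ref{lem:dual} and set $\bar s_{c,i}(t)=\sigma_c(t-i)$. Then
\begin{equation}\label{eq:chi}
\ip{\bar s(t)}{\bar p(t')}=\chi(t'-t).
\end{equation}
So~\eqref{eq:LP} gives the hypotheses of Lemma~\ref{lem:clock} with $\bar\phi=0$, and Lemma~\ref{lem:cycle} concludes.

\medskip
\textit{Proof of part (ii).} We only use that the rotating schedule has a clock $\Psi_0$ for every large $N$. The idea is to split each influencer into $K$ variants. The clock decides which group is promoted, and the choice among variants encodes an angle that doubles at each step. Below, $|\cdot|$ is the $\ell_1$ norm for real vectors, and $\theta=\sum_c\theta_c$.

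\textit{Step 1: the recommender.} Fix $\kappa$ and $K$ from Lemma~\ref{lem:double}. Define the real matrix $T$ by $(Ty)_a=\kappa\re(\xi^{-a}Ly)$, so that $\sm(Ty)=S(Ly)$. Let $\I=\Seg\times\Z_N\times\Z_K$, and let $Y_c$ consist of all the basis vectors $\mathbf e_{c,i,a}$. We call the coordinates with middle index $i$ \emph{slot} $i$.

For $p\in\R^{\I}$, let $\Pi p\in\R^{\Seg\times\Z_N}$ be obtained by summing over $a$. Let $p_i\in\R^{\Z_K}$ be slot $i$ summed over $c$. Let $\iota_{c,i}$ place a vector of $\R^{\Z_K}$ in the coordinates $(c,i,\cdot)$. We use~\eqref{eq:rec} with
\begin{equation}\label{eq:Psi}
\Psi(p)=\Lambda\Psi_0(\Pi p)+\frac1\eta\sum_{i\in\Z_N}\big(\ip{p_i}{Tp_{i-1}}+\|T\|_2\|p_i\|_2^2\big).
\end{equation}
The quadratic form is nonnegative by Cauchy--Schwarz, so $\Psi$ is convex.

Choose $\varrho>0$ so that the maximizers in the definition of the clock stay unique and unchanged on the closed ball of radius $\varrho$ around each $\bar p(t)$. Let
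\[
\mathcal O_t=\{p:\ |\Pi p-\bar p(t)|\le\varrho,\ |p|\le1+\theta\}.
\]
The clock gives the same score to all variants $a$. Hence, as in Lemma~\ref{lem:cycle}, when $\Lambda\to\infty$ the map $R_c$ converges in $C^1$ on $\mathcal O_t$ to
\begin{equation}\label{eq:limit}
p\mapsto\iota_{c,t}\sm\big(\eta^{-1}[Tp_{t-1}+T^\top p_{t+1}+2\|T\|_2\,p_t]\big).
\end{equation}

\textit{Step 2: the constants.} Let $\zeta\in(0,1)$ be small. All implicit constants below depend only on $\kappa,K,\eta,\theta$, so $\zeta$ can be fixed first. Take any $N\ge3$ for which the clock exists and $\sum_c\sum_{k\ge N-1}h_c(k)\le\zeta$. Let $\zeta'=\min\{\zeta,\varrho/(1+\theta)\}$. Take $\Lambda$ so large that $R_c$ and its derivative are within $\zeta'$ of those of~\eqref{eq:limit} on every $\mathcal O_t$.

Apply Proposition~\ref{prop:reduction} with $y_c(t)=\iota_{c,t}S(1)$ for $t<0$. Let $U$ be the intersection of $(0,1)^{n\times m}$ with an open ball around $\bar X(0)$. Choose the ball so small that $|e(t)|\le\zeta'$ and $|Z^\star/Z(t)-1|\le\zeta'$ for all $t\ge0$ and $X(0)\in U$.

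\textit{Step 3: trajectories.} Let $X(0)\in U$. We claim that $p(t)\in\mathcal O_t$ for all $t\ge0$. If this holds at all earlier nonnegative times, then every $y_c(t')$ with $t'<t$ is within $\zeta'$ of a probability vector on the coordinates $(c,t',\cdot)$. By~\eqref{eq:volterra}, we get $|\Pi p(t)-\bar p(t)|\le(1+\theta)\zeta'\le\varrho$ and $|p(t)|\le1+\theta$. This proves the claim.

At time $t$, slots $t$ and $t+1$ were last promoted $N$ and $N-1$ steps earlier. Slot $t-1$ was promoted one step earlier, and before that $N+1$ steps earlier. Hence~\eqref{eq:volterra} gives
\begin{equation}\label{eq:slots}
p_t(t),\ p_{t+1}(t)=O(\zeta),\qquad p_{t-1}(t)=\sum_ch_c(1)\,[y_c(t-1)]_{t-1}+O(\zeta).
\end{equation}
Define $u(t)=\eta^{-1}Lp_{t-1}(t)$ for $t\ge0$, and $u(-1)=1$. From~\eqref{eq:limit} and~\eqref{eq:slots}, for $t\ge-1$,
\[
y_c(t)=\iota_{c,t}S(u(t))+O(\zeta),\qquad u(t+1)=f(u(t))+O(\zeta).
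\]
For small $\zeta$, Lemma~\ref{lem:double} and induction give
\begin{equation}\label{eq:u}
|u(t+1)-f_0(u(t))|\le0.01,\qquad0.99\le|u(t)|\le1.01 .
\end{equation}

\textit{Step 4: derivatives.} Set $\dot u(-1)=\ii$, $\dot y_c(-1)=\iota_{c,-1}S'(1)\ii$, and
\[
D=\sum_c\beta^c\dot y_c(-1)^\top .
\]
For $t\ge0$, a dot denotes the derivative with respect to $X(0)$ in the direction $D$. The row sums of $X(t)$ obey a closed linear recursion, and those of $D$ vanish. Hence $\dot Z(t)=0$ and
\begin{equation}\label{eq:pdot}
\dot p(t)=\frac{Z^\star}{Z(t)}\sum_c\sum_{k=1}^{t+1}h_c(k)\,\dot y_c(t-k).
\end{equation}
Let $\mathsf y(t)$ be the maximum of $|\dot y_c(t')|$ over all $c$ and $-1\le t'\le t$. Then $\dot p(t)=O(\mathsf y(t-1))$. Since~\eqref{eq:limit} takes values in slot $t$, the part of $\dot y_c(t)$ outside that slot is $O(\zeta\mathsf y(t-1))$ for $t\ge0$. It is zero for $t=-1$. By~\eqref{eq:pdot}, the relations~\eqref{eq:slots} therefore hold for the dotted quantities, with errors $O(\zeta\mathsf y(t-1))$. The first and second derivatives of $\sm$ are bounded, so for $t\ge-1$
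\begin{align*}
\dot y_c(t)&=\iota_{c,t}S'(u(t))\dot u(t)+O(\zeta\mathsf y(t)),\\
\dot u(t+1)&=f'(u(t))\dot u(t)+O(\zeta\mathsf y(t)).
\end{align*}
For small $\zeta$, the first line gives $\mathsf y(t)=O(\max_{t'\le t}|\dot u(t')|)$. The second line and Lemma~\ref{lem:double} then give
\begin{equation}\label{eq:udot}
|\dot u(t+1)-f_0'(u(t))\dot u(t)|\le0.01\max_{t'\le t}|\dot u(t')| .
\end{equation}

We finish with the usual cone and semiconjugacy arguments for expanding maps~\cite{katok}. Put $z=\dot u/u$, so that $f_0'(u)\dot u=2\ii f_0(u)\im z$. Dividing~\eqref{eq:udot} by $|u(t+1)|$ and using~\eqref{eq:u},
\[
|z(t+1)-2\ii\im z(t)|\le0.05\max_{t'\le t}|z(t')| .
\]
The inequality $\max_{t'\le t}|z(t')|\le2\im z(t)$ holds at $t=-1$, where $z=\ii$. If it holds at time $t$, then
\begin{equation}\label{eq:growth}
1.9\im z(t)\le\im z(t+1)\le|z(t+1)|\le2.1\im z(t),
\end{equation}
and so it holds at time $t+1$. Thus~\eqref{eq:growth} is valid for all $t\ge-1$.

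\textit{Step 5: properties (a)--(c).} Since $|Ly|\le|y|$, we have
\[
Z^\star|\dot\pi(t)|\ge\eta|\dot u(t)|\ge0.99\cdot1.9^{t+1}\eta ,
\]
which gives (a).

For (b), let $A(t)$ be the integral of $\im z(t)$ along the segment $X(0)+xD$, $0\le x\le\delta$. For $t\ge0$ this is the variation of the argument of $u(t)$ along the segment, and $A(-1)=\delta$. By~\eqref{eq:growth}, the first $t\ge0$ with $A(t)\ge1$ satisfies $1.9^t\delta<1$ and $A(t)<2.1$. At that time the values of $u(t)$ at the two endpoints are at distance at least $2\cdot0.99\sin\frac12>0.9$. This gives (b).

For (c), use~\eqref{eq:u} to choose arguments $\varphi_t$ of $u(t)$, continuous on $U$, with $|\varphi_{t+1}-2\varphi_t|\le0.02$. Then $\Theta=\lim_t2^{-t}\varphi_t$ exists, is continuous on $U$, and satisfies $|\varphi_t-2^t\Theta|\le0.02$. Since $A(t)\to\infty$, the function $\Theta$ is injective on each segment of $U$ with direction $D$. By Fubini's theorem, the set where $\Theta/\uppi$ is rational has measure zero.

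Suppose that $\pi(t+\ell)-\pi(t)\to0$. Replacing $\ell$ by $N\ell$, we get $u(t+\ell)-u(t)\to0$. So $2^t(2^\ell-1)\Theta$ is within $0.05$ of $2\uppi\Z$ for all large $t$. Such a small distance doubles at each step, so it must be zero. Hence $\Theta/\uppi$ is rational, which proves (c).\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}(iv)}\label{app:C}
Choose users $o$ and $w$ with $r_o=0$ and $r_w>1$. We give one common feed to all remaining users, if there are any. This is a special case of a personalized recommender, so we may work with $\min\{3,n\}$ segments.

Let $\eta_o=h_o(1)>0$. Column $o$ of $M$ is zero, so $h_o(k)=0$ for $k\ge2$. Moreover, $h_w(2)>h_w(1)$, and $h_w^N-h_w\to0$ uniformly on $\{1,\dots,N\}$. So $h_w^N(2)>h_w^N(1)$ for large $N$.

\textit{Dot-product recommenders.} Let $\mathcal T\subset\Z_N$ be the set of maximizers of $h_w^N$. For large $N$ it lies in $\{2,\dots,k_0\}$, with $k_0$ independent of $N$. If $N>2k_0$, this arc contains no coset of a nontrivial subgroup, so no nonzero shift preserves $\mathcal T$. Consequently,
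\[
\ell\mapsto\sum_{k\in\mathcal T}h_w^N(k-\ell)
\]
has a strict maximum at $\ell=0$.

Write $\1_A$ for the indicator of a set $A$. For $\eps>0$, define $\sigma_w=\eps\1_{\{0\}}-\1_{\mathcal T-1}$, and let $\sigma_c=\eps\1_{\{0\}}$ for the third segment. These functions have strict maxima at $0$, because $1\notin\mathcal T$. The contribution of $o$ to $\chi(j)$ is $\eta_o\sigma_o(1-j)$, so there is a unique $\sigma_o$ for which $\chi=\eps\1_{\{0\}}$. It satisfies
\[
\eta_o\sigma_o(\ell)=\sum_{k\in\mathcal T}h_w^N(k-\ell)+O(\eps),
\]
and thus also has a strict maximum at $0$ when $\eps$ is small.

With $\bar s_{c,i}(t)=\sigma_c(t-i)$, let
\[
\Psi_0(p)=\frac1{2\eps}\sum_{t\in\Z_N}\ip{\bar s(t)}p^2 .
\]
By~\eqref{eq:chi}, we have $\nabla\Psi_0(\bar p(t))=\bar s(t)$. So $\Psi_0$ is a quadratic clock for the rotating schedule. With this clock, both $\Lambda\Psi_0$ and~\eqref{eq:Psi} are convex quadratics, and the scores are $G\pi$ plus a constant vector, with $G$ positive semidefinite. The sets $Y_c$ consist of basis vectors, so they and the constant vector can be absorbed in the tastes $\tau_{ci}$. Both constructions of Appendix~\ref{app:B} therefore give dot-product recommenders.

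\textit{Four influencers.} Let $m=4$, $N\ge3$, and $y^\circ=(\frac13,\frac13,\frac13,0)$. Let $u(t)$, $t\in\Z_N$, be the consecutive vertices of a regular polygon centered at the origin in the plane orthogonal to $y^\circ$ and $\mathbf e_4$. Take it small enough that $y^\circ+u(t)\in\Delta$. Consider the schedule
\[
\bar y_o(t)=y^\circ+u(t),\qquad\bar y_w(0)=\mathbf e_4,\qquad\bar y_w(t)=y^\circ\quad(t\ne0),
\]
in which the third segment always receives $y^\circ$, and each $Y_c$ is the set of values of $\bar y_c$. Up to a multiple of $y^\circ$,
\[
\bar p(t)=\eta_ou(t-1)+h_w^N(t)\,\mathbf e_4 .
\]
For $\eps,A>0$, define
\[
\bar s(t)=A\big(u(t-1)+u(t)\big)+\eps u(t)+\varsigma(t)\,\mathbf e_4 ,
\]
where $\varsigma(0)=\eps$, $\varsigma(1)=-1$, and $\varsigma(t)=-\eps$ otherwise. This vector is orthogonal to $y^\circ$. Among the vertices of the polygon, the inner product with $u(t-1)+u(t)$ is maximal exactly at $u(t-1)$ and $u(t)$, and the term $\eps u(t)$ selects the latter. The sign of $\varsigma(t)$ selects $\bar y_w(t)$. So each $\bar y_c(t)$ is the unique maximizer required by Lemma~\ref{lem:clock}.

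It remains to check~\eqref{eq:interp}. The numbers $d(t)=\ip{\bar s(t)}{\bar p(t+1)-\bar p(t)}$ do not depend on $A$, and
\[
\sum_{t\in\Z_N}d(t)=-\big(h_w^N(2)-h_w^N(1)\big)+O(\eps).
\]
Fix $\eps$ so that their mean $\bar d$ is negative, and define a periodic $\bar\phi$ by $\bar\phi(t+1)-\bar\phi(t)=d(t)-\bar d$. Then~\eqref{eq:interp} holds for $t'=t+1$. For $t'\notin\{t,t+1\}$, the vertex $u(t'-1)$ is neither $u(t-1)$ nor $u(t)$, so $\ip{\bar s(t)}{\bar p(t')-\bar p(t)}\to-\infty$ as $A\to\infty$. Thus~\eqref{eq:interp} holds for large $A$, and Lemmas~\ref{lem:clock} and~\ref{lem:cycle} give the attracting orbit.\hfill$\square$

\end{document}
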